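# The Price of Confidence in Volatile Contextual Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Volatile contextual Gaussian process (GP) bandits model repeated treatment decisions in which the context and the admissible treatments change over time. The existing high-probability regret bound multiplies the information gain $\gamma_T$ by both $\log T$ and $\log(1/\delta)$. We show that the first factor can be removed and that the second can be charged to the number of admissible treatments. With at most $K$ admissible treatments per round, the optimal worst-case regret at confidence $1-\delta$ has order

$$\sqrt{T\gamma_T\log K}+\sqrt{T\Big[\min\{K,\gamma_T\}+K\log\Big(1+\frac{\gamma_T^2}{KT}\Big)\Big]\log\frac1\delta}.$$

A deterministic index policy attains this rate for every kernel. The lower bound holds for all parameter values when contexts may respond to past treatments, and for fixed context sequences when $\gamma_T^2\le KT$. Every tuning of GP-UCB can be polynomially worse.

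## 1. Introduction

A treatment policy is run only once for each patient, so a small average regret is not enough. Large regret must also be very unlikely. This paper determines how much such a guarantee costs.

**Regret in volatile contextual GP bandits.** Celik & Tekin (2021), building on Srinivas et al. (2012) and Krause & Ong (2011), introduced the VCGP-UCB algorithm for a finite treatment set $S$. They proved that, with probability at least $1-\delta$,

$$R_T\le\sqrt{2C_1T\gamma_T\log\frac{|S|T^2\pi^2}{6\delta}}\quad\text{for all }T\ge1,\qquad C_1=\frac{8}{\log(1+\sigma^{-2})}.\tag{1}$$

Here and below, $\gamma_T$ is their volatility-adapted information gain $\gamma_T^{vol}$. Because contexts change, $\gamma_T$ can grow polynomially in $T$ even with two treatments. The product $\gamma_T\log(1/\delta)$ then makes high confidence expensive.

**Our contribution and comparison with related works.** Let

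$$D(T,K,\gamma)=\min\{K,\gamma\}+K\log\Big(1+\frac{\gamma^2}{KT}\Big),\qquad D_T=D(T,K,\gamma_T).$$

Theorem 1 removes $\log T$ from (1), halves its leading constant, and replaces $\gamma_T\log(1/\delta)$ by $D_T\log(1/\delta)$. Theorem 2 shows that every term, including the logarithm inside $D$, is necessary. Proposition 1 shows that a new algorithm is needed.

Expected regret with changing arms was bounded by Russo & Van Roy (2014) and Sandberg et al. (2023). On a fixed finite domain, Takeno et al. (2023) removed $\log T$ from the expected regret. Such bounds do not give light tails: the regret of Thompson sampling can depend polynomially on $1/\delta$ (Takeno & Iwazaki, 2026). The faster rates of Iwazaki (2025) and Zheng (2026) concern particular kernels on a fixed domain, where queries concentrate near a maximizer.

The closest additive confidence term that we know is that of SquareCB (Foster & Rakhlin, 2020), for bounded rewards. Its complexity term, the regret $\mathrm{Reg}_{sq}$ of a regression oracle, is multiplied by $K$ rather than $\log K$. Table 1 summarizes the comparison.

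*Table 1. Order of $R_T^2/T$, where $L=\log(1/\delta)$.*

| Work | Contextual | Guarantee | Bound |
|---|---|---|---|
| Celik & Tekin (2021) | Yes | Probability $1-\delta$ | $\gamma_T(\log\lvert S\rvert+\log T+L)$ |
| Takeno et al. (2023) | No | Expected regret | $\gamma_T\log\lvert S\rvert$ |
| Foster & Rakhlin (2020) | Yes | Probability $1-\delta$ | $K(\mathrm{Reg}_{sq}+L)$ |
| This work | Yes | Probability $1-\delta$, optimal | $\gamma_T\log K+D_TL$ |

We borrow several tools. Bonuses proportional to the variance appear in Simchi-Levi et al. (2022) and Oh & Lee (2026). Our concentration argument adapts the transportation method of Marton (1996) and Talagrand (1996). Our new bonus uses the barrier method of Batson et al. (2012), with the trace-power potential of Allen-Zhu et al. (2015) and Lee & Sun (2015). The logarithm in $D$ has an analogue in deterministic apple tasting (Chase & Mehalel, 2024).

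## 2. Problem Formulation

Let $Z$ be the context set. The reward function on $S\times Z$ is $f\sim GP(0,k)$, where $k$ is known and $k(x,x)\le1$.

In round $t$, the learner sees a context $z_t$ and a nonempty admissible set $S_t\subseteq S$. It selects $s_t\in S_t$ and observes $y_t=f(x_t)+\epsilon_t$, where $x_t=(s_t,z_t)$. The noises are independent $\mathcal N(0,\sigma^2)$ variables, independent of $f$. A bound $K\ge2$ on $|S_t|$ is known, for example $K=|S|$. With $s_t^*\in\operatorname{argmax}_{s\in S_t}f(s,z_t)$, the regret is

$$r_t=f(s_t^*,z_t)-f(x_t),\qquad R_T=\sum_{t\le T}r_t.$$

An *environment* specifies $(z_t,S_t)$ as a deterministic function of $s_1,\dots,s_{t-1}$. It is *fixed* if it ignores these treatments, which is the setting of (1).

Let $\mu_t$ and $\sigma_t^2$ be the posterior mean and variance after round $t$. We write

$$v_t(s)=\sigma_{t-1}^2(s,z_t),\qquad V_t=\sum_{i\le t}v_i(s_i),\qquad \iota=\tfrac12\log(1+\sigma^{-2})=4/C_1.$$

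The symbols $c$ and $C$ denote positive constants that depend only on $\sigma$ and may change between occurrences.

## 3. Volatile CGP-Barrier Algorithm

Let $\phi(x)=k(x,\cdot)$ be the feature map into the reproducing kernel Hilbert space $\mathcal H_k$, and let $e_1,e_2,\dots$ be the standard basis of $\ell_2$. In $\mathcal H_k\oplus\ell_2$, set $\psi_t=\phi(x_t)+\sigma e_t$. The *error vector* $a_t(s)$ is the component of $\phi(s,z_t)$ orthogonal to $\psi_1,\dots,\psi_{t-1}$. The posterior variance formula says that $\|a_t(s)\|^2=v_t(s)\le1$.

Block $j\ge0$ consists of the $n=2^j$ rounds with $2^j\le t<2^{j+1}$. It has a failure probability $\delta_j$, and we put $L_j=\log(1/\delta_j)$. With $b=\sqrt{2\log K}$, the algorithm maximizes

$$U_t(s)=\mu_{t-1}(s,z_t)+b\sqrt{v_t(s)}+g_t(s)+2\sqrt{L_j}\,h_t(s),\qquad g_t(s)=\frac{\sqrt n\,v_t(s)}{\sqrt{V_{t-1}+v_t(s)}},$$

where $0/0=0$.

A round is *early* if $V_{t-1}\le K$, and then $h_t=g_t$. Otherwise it is *late*, and $p$ denotes the least element of $\{1,2,4,\dots\}$ with $V_{t-1}\le2^p\sqrt{Kn}$. The late rounds sharing a pair $(j,p)$ form an interval, called a *phase*.

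Each phase maintains an operator $B$, initially $2I$, and uses

$$m_t(s)=\langle a_t(s),B^{-p-1}a_t(s)\rangle,\qquad h_t(s)=\min\{1,m_t(s)\}.\tag{2}$$

With $\alpha=\sqrt{Kp/n}$, the update after selecting $s_t$ is

$$B\leftarrow B+\frac{a_t(s_t)a_t(s_t)^\top-N_t}{4p},\qquad N_t=\frac1K\sum_{s\in S_t:\,m_t(s)<1}\frac{\alpha}{m_t(s)+\alpha}\,a_t(s)a_t(s)^\top.\tag{3}$$

**Algorithm 1** (VCGP-Barrier). For $t=1,2,\dots$:

1. Observe $z_t$ and $S_t$. If a phase begins, set $B=2I$.
2. Set $h_t=g_t$ in an early round, and use (2) in a late round.
3. Select $s_t\in\operatorname{argmax}_{s\in S_t}U_t(s)$, breaking ties by a fixed rule.
4. Observe $y_t$ and update the posterior. In a late round, also apply (3).

**Remark 1.** The operator $B$ grows in directions that are tried and shrinks in directions that are offered but declined. A repeatedly declined direction therefore gains a bonus even when its posterior variance is unchanged. Since $B-2I$ has rank at most $Kt$, each round requires only kernel evaluations and linear algebra in dimension $O(Kt)$.

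## 4. Theoretical Analysis

### 4.1. Main Regret Bounds

Let $\gamma_T$ be the maximum of $I(\boldsymbol y_A;\boldsymbol f_A)$ over the sequences $A=(x_1,\dots,x_T)$ that the environment admits. For a fixed environment this is exactly $\gamma_T^{vol}$. By Lemma 5.3 of Srinivas et al. (2012),

$$I(\boldsymbol y_A;\boldsymbol f_A)=\tfrac12\sum_{t\le T}\log\big(1+\sigma^{-2}v_t(s_t)\big).$$

For $v\in[0,1]$ we have $\iota v\le\frac12\log(1+\sigma^{-2}v)\le\iota$. Hence

$$V_{t-1}+v_t(s)\le\gamma_T/\iota\le T\qquad(t\le T,\ s\in S_t).\tag{4}$$

**Theorem 1.** *Fix any kernel, any environment and $\delta\in(0,1)$. Consider the inequality*

$$R_T\le\sqrt{\tfrac12C_1T\gamma_T\log K}+C\sqrt{T(\gamma_T+D_T\Lambda)}.\tag{5}$$

*(a) With $\delta_j=\delta/((j+1)(j+2))$, VCGP-Barrier satisfies (5) for all $T\ge1$ with probability at least $1-\delta$, where $\Lambda=\log(\log_2(4T)/\delta)$.*

*(b) If $k(x,x)=1$ for all $x$, then on the same event, for all $T\ge1$,*

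$$R_T\le C\sqrt{T\big(\gamma_T\log K+D_T\log(1/\delta)\big)}.$$

*(c) For a known horizon $T$, take $\delta_j=\delta\,2^{j-\lfloor\log_2T\rfloor-1}$. Then (5) holds with probability at least $1-\delta$, where $\Lambda=\log(2/\delta)$.*

Since $D_T\le(1+\iota)\gamma_T$, part (a) is never worse than (1) by more than a constant factor. Since also $D_T\le CK\log(2T)$, part (c) gives regret $O(\sqrt{T\gamma_T\log K})$ with failure probability as small as $\exp(-\gamma_T/(K\log 2T))$. Part (b) covers the squared exponential and Matérn kernels.

**Theorem 2.** *Let $T\ge1$, $K\ge2$, $0<\gamma\le\iota T$ and $0<\delta\le1/30$. There are a kernel and an environment with $|S|=K$ and $\gamma_T\le\gamma$ on which every policy, randomized or not, satisfies*

$$\Pr\Big\{R_T\ge c\sqrt{T\big(\gamma\log K+D(T,K,\gamma)\log(1/\delta)\big)}\Big\}>\delta.$$

*If $\gamma^2\le KT$, the environment can be taken to be fixed.*

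Call a policy *monotone* if it never selects a treatment whose posterior mean and variance are both strictly smaller than those of another admissible treatment. VCGP-UCB is monotone for every choice of $\beta_t\ge0$, including random and data-dependent choices.

**Proposition 1.** *Let $2\iota\le\gamma\le\iota T$ and $\log(1/\delta)\ge C$. There are a kernel and a fixed environment with $K=2$ and $\gamma_T\le\gamma$ on which every monotone policy has $R_T\ge c\sqrt{T\gamma\log(1/\delta)}$ with probability greater than $\delta$.*

For example, take $\gamma=\log(1/\delta)=\sqrt T$. At this confidence level, VCGP-UCB has linear regret and VCGP-Barrier has regret $O(T^{3/4})$.

### 4.2. Proof of Theorem 1

We split the posterior errors into a part of typical size and a part generated by one short vector. The bonuses $b\sqrt{v_t}$ and $g_t$ handle the first part, and $h_t$ handles the second.

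Fix a block with $n$ rounds and last round $\tau$. Only finitely many points $x$ can be offered by round $\tau$. We work in the finite-dimensional space $E$ spanned by their features and by $e_1,\dots,e_\tau$. For a standard Gaussian vector $\omega\in E$, we may take $f(x)=\langle\phi(x),\omega\rangle$ and $y_t=\langle\psi_t,\omega\rangle$. The posterior mean formula then reads

$$f(s,z_t)-\mu_{t-1}(s,z_t)=\langle a_t(s),\omega\rangle.$$

Let $u_1,\dots,u_\tau$ be the Gram–Schmidt orthonormalization of $\psi_1,\dots,\psi_\tau$. Since $e_t$ is orthogonal to all features and to $\psi_1,\dots,\psi_{t-1}$,

$$a_t(s_t)=\sqrt{v_t(s_t)+\sigma^2}\,u_t-\sigma e_t.\tag{6}$$

The first lemma is an energy bound of the type in Hassibi & Kailath (2001).

**Lemma 1.** *If $\|w\|\le1$, then $\sum_{t\le\tau}\langle a_t(s_t),w\rangle^2\le H:=2+4\sigma^2$.*

*Proof.* By (6), each term is at most $2(1+\sigma^2)\langle u_t,w\rangle^2+2\sigma^2\langle e_t,w\rangle^2$. Apply Bessel's inequality to both orthonormal families. □

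**Lemma 2.** *Fix a deterministic policy and $L>0$. With probability at least $1-e^{-L}$, there exist $w\in E$ with $\|w\|\le1$ and numbers $q_t(s)$ such that, for all $t$ in the block and $s\in S_t$,*

$$f(s,z_t)-\mu_{t-1}(s,z_t)=\sqrt{v_t(s)}\,q_t(s)+2\sqrt L\,\langle a_t(s),w\rangle,$$

*and, summing over the block,*

$$Y:=\sum_t\Big[q_t(s_t)^2+\sum_{s\in S_t}(q_t(s)-b)_+^2\Big]\le3n.$$

*Proof.* Complete $u_1,\dots,u_\tau$ to an orthonormal basis $u_1,\dots,u_d$ of $E$ by a rule depending only on $s_1,\dots,s_\tau$. Put $\xi_i=\langle u_i,\omega\rangle$.

For $t\le\tau$, (6) gives $\xi_t=(y_t-\mu_{t-1}(x_t))/\sqrt{v_t(s_t)+\sigma^2}$. Thus $S_t$, $s_t$ and $a_t(\cdot)$ are functions of $\xi_{<t}$, and each $u_i$ is a function of $\xi_{<i}$. By induction, given $\xi_{<i}$, the component of $\omega$ orthogonal to $u_1,\dots,u_{i-1}$ is standard Gaussian on that subspace. Hence $\xi$ has law $P=\mathcal N(0,I_d)$, and it determines $\omega=\sum_i\xi_iu_i$.

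Let $\mathcal B$ be the set of $\xi$ for which the conclusion fails. It is measurable: taking $q_t(s)=0$ when $v_t(s)=0$ makes $Y$ a measurable function of $\xi$ that is continuous in $w$ on a compact ball. Suppose that $P(\mathcal B)>e^{-L}$. Then $Q=P(\cdot\mid\mathcal B)$ satisfies $\mathrm{KL}(Q\|P)<L$.

Talagrand (1996) proved that the increasing map $\Psi$ carrying $\zeta\sim\mathcal N(0,1)$ to a law $\nu$ on $\mathbb R$ satisfies

$$\mathbb E(\Psi(\zeta)-\zeta)^2\le2\,\mathrm{KL}(\nu\|\mathcal N(0,1)).$$

Apply these maps to the successive conditional laws of $Q$, using independent standard normals $\zeta_1,\dots,\zeta_d$. This produces $\xi\sim Q$ with each $\xi_i$ a function of $\zeta_{\le i}$. The chain rule for relative entropy gives $\mathbb E\|\xi-\zeta\|^2<2L$. Define

$$w=\frac1{2\sqrt L}\sum_i(\xi_i-\zeta_i)u_i,\qquad \sqrt{v_t(s)}\,q_t(s)=\sum_{i\ge t}\langle a_t(s),u_i\rangle\zeta_i.$$

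The required identity holds because $a_t(s)\perp u_i$ for $i<t$. Also $\mathbb E\|w\|^2<1/2$.

In the second sum, the coefficient of $\zeta_i$ is a function of $\zeta_{<i}$. The squares of the coefficients add up to $v_t(s)$, which is a function of $\zeta_{<t}$. By the exponential martingale, the sum has moment generating function $\lambda\mapsto e^{\lambda^2v_t(s)/2}$ given $\zeta_{<t}$. So $q_t(s)$ is conditionally standard normal, or zero.

For a standard normal $q$ with density $\varphi$,

$$\mathbb E(q-b)_+^2=\int_0^\infty x^2\varphi(x+b)\,dx\le\tfrac12e^{-b^2/2}=\frac1{2K}.$$

Therefore $\mathbb EY\le3n/2$ and $\mathbb E[\|w\|^2+Y/(3n)]<1$. With positive probability, both $\|w\|\le1$ and $Y\le3n$ hold, so that $\xi\notin\mathcal B$. This contradicts $Q(\mathcal B)=1$. □

The vector $w$ depends on the whole run. The next two lemmas are deterministic, so this causes no difficulty.

**Lemma 3.** *Let $\mathcal I$ be a set of rounds in the block, and suppose that $V_{t-1}+v_t(s)\le G$ for all $t\in\mathcal I$ and $s\in S_t$. Then, for such $t,s$ and every real $x$,*

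$$x\sqrt{v_t(s)}-g_t(s)\le\frac{x_+^2}4\sqrt{\frac Gn},\qquad \sum_{t\in\mathcal I}g_t(s_t)\le2\sqrt{nG}.$$

*Proof.* Assume $G>0$, since otherwise all terms vanish. For the first bound, use $g_t(s)\ge\sqrt{n/G}\,v_t(s)$ and maximize over $\sqrt{v_t(s)}\ge0$. For the second, sum $g_t(s_t)\le2\sqrt n(\sqrt{V_t}-\sqrt{V_{t-1}})$. □

**Lemma 4.** *The operator $B$ remains positive definite. For every initial segment $\mathcal I$ of a phase and every $w$ with $\|w\|\le1$,*

$$\sum_{t\in\mathcal I}\Big[h_t(s_t)+\max_{s\in S_t}\big(\langle a_t(s),w\rangle-h_t(s)\big)\Big]\le C\sqrt{nKp}.$$

*Proof.* Let $\Phi(B)=\operatorname{tr}B^{-p}$ on $E$. This function is convex on positive definite operators. The inequality of Lieb & Thirring (1976) states that $\operatorname{tr}(A^{1/2}A'A^{1/2})^p\le\operatorname{tr}(A^pA'^p)$ for $A,A'\succeq0$ and $p\ge1$. As in Lee & Sun (2015), it gives

$$\Phi(B+M)\le\operatorname{tr}\big(B^{-p}(I+B^{-1/2}MB^{-1/2})^{-p}\big)\tag{7}$$

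whenever $B$ and $B+M$ are positive definite.

Suppose that $B\succ0$ at the start of round $t$, and put $\ell(s)=\langle a_t(s),B^{-1}a_t(s)\rangle$. Hölder's inequality and $\|a_t(s)\|\le1$ give $\ell(s)\le m_t(s)^{1/(p+1)}$.

*The negative update.* Every treatment appearing in $N_t$ has $\ell(s)\le1$. Hence $\operatorname{tr}(B^{-1}N_t)\le1$ and $B-N_t/(2p)\succ0$. For $0\le x\le1/(2p)$ we have $(1-x)^{-p}\le1+2px$. So (7) yields

$$\Phi\big(B-N_t/(2p)\big)\le\Phi(B)+\operatorname{tr}(B^{-p-1}N_t)\le\Phi(B)+\alpha.$$

*The positive update.* Write $a=a_t(s_t)$ and $\ell=\ell(s_t)$. Since $(1+\ell/(2p))^{-p}\le1-\ell/(2+\ell)$, (7) yields

$$\Phi\big(B+aa^\top/(2p)\big)\le\Phi(B)-\frac{m_t(s_t)}{2+\ell}\le\Phi(B)-\frac{h_t(s_t)}3.$$

The last step uses $\ell\le\max\{1,m_t(s_t)\}$.

The update (3) is the average of these two operators. It is therefore positive definite, and by convexity $\Phi$ increases by at most $\alpha/2-h_t(s_t)/6$.

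*The bonuses.* Let $t'$ be the last round of $\mathcal I$, and let $B'$ be the operator after that round. Since $t'$ is late, $V_{t'}\le2V_{t'-1}\le2^{p+1}\sqrt{Kn}$. The tangent line to $x^{-p}$ at $2$ gives

$$\Phi(B')-\Phi(2I)\ge-p2^{-p-1}\operatorname{tr}(B'-2I)\ge-2^{-p-3}V_{t'}\ge-\tfrac14\sqrt{Kn}.$$

Consequently $\sum_{t\in\mathcal I}h_t(s_t)\le3\alpha n+\frac32\sqrt{Kn}$.

*The errors.* From $B'\succ0$ and Lemma 1, we get $\sum_{t\in\mathcal I}\langle w,N_tw\rangle\le8p+H$. If $m_t(s)\ge1$, then $\langle a_t(s),w\rangle\le1=h_t(s)$. Otherwise

$$\langle a_t(s),w\rangle-h_t(s)\le\alpha+\frac{\langle a_t(s),w\rangle^2}{4(m_t(s)+\alpha)}\le\alpha+\frac K{4\alpha}\langle w,N_tw\rangle.$$

The maxima thus sum to at most $\alpha n+K(8p+H)/(4\alpha)$. Substituting $\alpha=\sqrt{Kp/n}$ finishes the proof. □

*Proof of Theorem 1.* Fix $T$, and put $j_T=\lfloor\log_2T\rfloor$ and $\Gamma=\gamma_T/\iota$. With probability at least $1-\delta$, Lemma 2 holds with $L=L_j$ in every block in case (a), and in every block $j\le j_T$ in case (c).

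In block $j$, the inequality $U_t(s_t)\ge U_t(s_t^*)$ gives

$$r_t\le b\sqrt{v_t(s_t)}+A_t+2\sqrt{L_j}\,A_t',$$

where

$$A_t=\sqrt{v_t(s_t^*)}\,(q_t(s_t^*)-b)-g_t(s_t^*)+g_t(s_t)-\sqrt{v_t(s_t)}\,q_t(s_t),$$

$$A_t'=\langle a_t(s_t^*),w\rangle-h_t(s_t^*)+h_t(s_t)-\langle a_t(s_t),w\rangle.$$

We sum over the rounds $t\le T$ of this block. By (4), Lemma 3, $Y\le3n$ and Cauchy–Schwarz,

$$\sum_tA_t\le\big(\tfrac34+2+\sqrt3\big)\sqrt{n\Gamma}.$$

The sum of $A_t'$ has three parts.

- The last term contributes at most $\sqrt{n\min\{H,\Gamma\}}$, by Lemma 1 and (4).
- In early rounds, the other terms contribute at most $\frac94\sqrt{n\min\{K+1,\Gamma\}}$. This is Lemma 3 with $x=1$, since $\langle a_t(s),w\rangle\le\sqrt{v_t(s)}$.
- In late rounds, Lemma 4 applies. The phases have distinct powers of two as exponents, so they contribute at most $C\sqrt{nKp}$ in total, where $p$ is the largest exponent used.

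If there is a late round, then $K\le\Gamma$. If $p>1$, its minimality gives $2^{p/2}\sqrt{Kn}<\Gamma$. Since $T<2^{j_T-j+1}n$, in all cases

$$p\le2+j_T-j+\log_2\big(1+\Gamma^2/(KT)\big).$$

Thus $\sum_tA_t'\le C\sqrt{2^j(1+j_T-j)D_T}$. Adding the blocks and using $\sum_{t\le T}\sqrt{v_t(s_t)}\le\sqrt{T\Gamma}$, we obtain

$$R_T\le b\sqrt{T\Gamma}+C\sqrt{T\gamma_T}+C\sum_{j\le j_T}\sqrt{2^j(1+j_T-j)L_jD_T}.$$

The first term is the leading term of (5). In (a) we have $L_j\le2\Lambda$, and in (c) we have $L_j\le(1+j_T-j)\Lambda$. In both cases the last sum is at most $C\sqrt{TD_T\Lambda}$.

For (b), every $T\times T$ kernel matrix has trace $T$, so $\gamma_T\ge\frac12\log(1+T/\sigma^2)$. Put $x=\gamma_T/K$. Then

$$\log\log_2(4T)\le C\log(2+\gamma_T)\le C\big(\log K+\log(1+x)\big),\qquad D_T\le CK\log(1+x).$$

Both $\log(1+x)$ and $\log^2(1+x)$ are at most $x$. Hence $D_T\log\log_2(4T)\le C\gamma_T\log K$, and (b) follows from (a). □

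### 4.3. Proof of Theorem 2

Write $L=\log(1/\delta)$. Each of the next three lemmas constructs an instance with $|S|=K$ and $\gamma_T\le\gamma$. Its conclusion holds for every policy with probability greater than $\delta$. We use that $\gamma_T\le Tv/(2\sigma^2)$ when all prior variances are at most $v$, and that $2\sigma^2\gamma/T\le1$.

**Lemma 5.** *There is a fixed instance with $R_T\ge c\sqrt{T\gamma\log K}$.*

*Proof.* In every round, offer $K$ fresh independent values of variance $v=2\sigma^2\gamma/T$. The variables $r_t/\sqrt v$ are independent copies of $\max_{i\le K}\zeta_i-\zeta_1$, where the $\zeta_i$ are independent standard normals.

Their mean $\nu_K$ is at least $\max\{\pi^{-1/2},c\sqrt{\log K}\}$. Their variance is at most $2$, by the Gaussian Poincaré inequality. Cantelli's inequality gives

$$\Pr\{R_T\ge T\sqrt v\,\nu_K/2\}\ge\frac{T\nu_K^2}{T\nu_K^2+8}\ge\frac1{1+8\pi}>\frac1{30}.\qquad\square$$

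With $v=1$ instead, this instance has $\gamma_T=\iota T$ and $R_T/T\to\nu_K$. The leading term of (5) is then $T\sqrt{2\log K}$. Since $\nu_K\sim\sqrt{2\log K}$ as $K\to\infty$, its constant cannot be reduced.

**Lemma 6.** *If $L\ge C\log K$, there is a fixed instance with $R_T\ge c\sqrt{TL\min\{K,\gamma\}}$.*

*Proof.* Use one context and $K$ independent values $f(s)$ of variance $v=2\sigma^2\min\{K,\gamma\}/T$. Let $i$ be a least-played treatment at time $T$. It was played at most $T/K\le T/2$ times, so its posterior variance is at least $(1/v+T/(K\sigma^2))^{-1}\ge v/3$.

Given the final history, the values are independent Gaussians. Hence $X=\sum_t(f(i)-f(s_t))\le R_T$ is conditionally Gaussian with standard deviation at least $T\sqrt{v/12}$. Also

$$\mathbb E|X|\le T\,\mathbb E(\max f-\min f)\le2T\sqrt{2v\log K}.$$

By Markov's inequality, the conditional mean of $X$ is at least $-4T\sqrt{2v\log K}$ with probability at least $1/2$. For large $L$, a standard normal exceeds $\sqrt L$ with probability greater than $2e^{-L}$. So, with probability greater than $\delta$,

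$$R_T\ge T\sqrt{vL/12}-4T\sqrt{2v\log K}\ge cT\sqrt{vL}.\qquad\square$$

The third instance offers nested subspaces at increasing prices. The learner must either pay to explore them or overlook one direction at many scales.

**Lemma 7.** *Put $M=\gamma/\iota$ and $\rho=M^2/(KT)$. There is an absolute constant $\rho_0$ such that, if $\rho\ge\rho_0$ and $KL\log\rho\ge M\log K$, there is an instance with $R_T\ge c\sqrt{TKL\log\rho}$.*

*Proof.* **Parameters.** Put $x=M/K$. Since $M\le T$, we have $\rho\le x\le T/K$. Moreover $\log(KT)\le2\log M\le5\log x\log K$ and $L\ge x\log K/\log x$. For large $\rho_0$, it follows that

$$L\ge\frac{x}{5\log^2x}\log(KT)\ge\sqrt\rho\,\log(KT).\tag{8}$$

Let $J=\lfloor\frac18\log_2\rho\rfloor\ge1$, and let $\eta$ be a power of two in $[\frac12\sqrt{KT/J},\sqrt{KT/J}]$. From $2\sqrt\rho\le\sqrt{KT}\le T/\sqrt\rho$ and $\sqrt\rho\ge2^{4J}$, we get

$$\eta\ge2^{J+2},\qquad \eta2^{J+1}\le T/4,\qquad \lfloor M\rfloor2^{-J}\ge\sqrt{KTJ}.\tag{9}$$

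Kashin (1977) proved that $\mathbb R^{2d}$ has a $d$-dimensional subspace on which $\|w\|_1\ge4\kappa\sqrt d\,\|w\|_2$, where $\kappa\in(0,1]$ is absolute. Project the signed coordinate vectors onto this subspace. By isometry, every $d$-dimensional Euclidean space $W$ then contains $4d$ *test vectors* $a$ of norm at most one such that

$$\frac1{4d}\sum_a\langle a,w\rangle_+\ge\frac\kappa{\sqrt d}\quad\text{for every unit vector }w\in W.\tag{10}$$

**The instance.** All treatments are always admissible, and treatment $0$ always has value zero. Each of the other $K-1$ treatments owns a Euclidean space of dimension $T+4^J$. Let $\theta$ be standard Gaussian on the orthogonal sum of these spaces, and let $\theta_0$ be an independent standard normal.

A treatment *shows* a vector $a$ at *level* $i$ if its value in that round is

$$\big(\langle a,\theta\rangle-\kappa2^{-i}\theta_0\big)/\sqrt2.$$

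Selecting it is a *pull* of $a$ at level $i$. Let $F$ always denote the orthogonal complement of the vectors pulled so far.

For a subspace $W\subseteq F$ of dimension $4^i$, the procedure $\mathrm{Run}(i,W)$ is as follows.

1. Show the test vectors of $W$ cyclically at level $i$ for $\eta2^i$ rounds. By (9), this is a whole number of cycles.
2. While $\dim(W\cap F)\ge4^{i-1}$, do the following. If $i=1$, declare *success* and choose a unit vector $w\in W\cap F$. Otherwise, call $\mathrm{Run}(i-1,W')$ on a subspace $W'\subseteq W\cap F$ of dimension $4^{i-1}$.
3. Return.

The nonzero treatments act in parallel. Each repeatedly calls $\mathrm{Run}(J,W)$, with $W$ chosen in the intersection of its own space with $F$. All choices follow fixed rules.

The process stops at the first success or at the $\lfloor M\rfloor$-th pull, and all later values are zero. If there is no success by time $T$, set $w=0$.

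Taking $z_t=(s_1,\dots,s_{t-1})$ defines an environment and a centered GP with variances at most one. Only pulls yield information, so $\gamma_T\le\iota M=\gamma$.

**Preventing success is costly.** Let $\mathcal C$ be the sum of $2^{-i}$ over all pulls, where $i$ is the level of the pull. We claim that

$$\text{without success,}\qquad\mathcal C\ge\tfrac18\sqrt{KTJ}.\tag{11}$$

If there are $\lfloor M\rfloor$ pulls, this follows from (9). Otherwise, fix a nonzero treatment, and let $n_l$ count its pulls at level $l$.

Each of its pulls lowers $\dim(W\cap F)$ by at most one, and pulls of other treatments do not lower it. A call at level $i$ that has returned therefore contains at least $\frac34 4^i$ pulls, all at levels at most $i$. Calls at the same level are disjoint in time, and at most one of them has not returned. Every round belongs to step 1 of some call, so

$$T\le\sum_{i=1}^J\eta2^i\Big(1+\frac43\,4^{-i}\sum_{l\le i}n_l\Big)\le\frac T4+\frac{8\eta}3\sum_ln_l2^{-l}.$$

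Each nonzero treatment thus contributes at least $T/(4\eta)$ to $\mathcal C$. Hence $\mathcal C\ge KT/(8\eta)$, which proves (11).

**A sufficiently likely event.** Put $\lambda=\sqrt L/6$, which is at least one by (8). Let $\mathcal G$ be the event that

- $\theta_0\in[\lambda,2\lambda]$;
- every shown vector satisfies $|\langle a,\theta\rangle|\le\kappa2^{-J}\lambda/2$;
- $|\langle w,\theta\rangle|\le\lambda$.

The likelihood depends on $\theta$ only through the pulled vectors. So, given $\theta_0$ and the history, the projection of $\theta$ onto $F$ is standard Gaussian and independent of the complementary projection.

Each shown vector is determined, and lies in $F$, when its call begins. Also $w\in F$ at time $T$. By a union bound and (8), the conditional probability given $\theta_0$ that one of the last two conditions fails is at most

$$2KT\exp(-\kappa^24^{-J}\lambda^2/8)\le2(KT)^{1-\kappa^2\rho^{1/4}/288}\le\tfrac12.$$

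Let $\zeta$ be a new independent standard normal, and put $\theta'=\theta+(\zeta-\langle w,\theta\rangle)w$. Since $w\in F$, the triples $(\text{history},\theta_0,\theta')$ and $(\text{history},\theta_0,\theta)$ have the same law. It therefore suffices to bound the regret computed with $\theta'$ on the event $\mathcal G\cap\{\zeta\ge4\lambda\}$. This event has probability at least

$$\tfrac12\varphi(2\lambda)\varphi(5\lambda)=\frac{e^{-29L/72}}{4\pi}>\delta.$$

**The regret.** Pulled vectors are orthogonal to $w$. On the event above, a pull at level $i$ therefore has value at most $-\kappa2^{-i}\lambda/(2\sqrt2)$. Without success, comparison with treatment $0$ and (11) give $R_T\ge c\lambda\sqrt{KTJ}$.

With success, the successful treatment has $J$ open calls. Each has completed step 1, and each of their subspaces contains $w$. Selected values are nonpositive, and $\zeta-\langle w,\theta\rangle\ge3\lambda$. So when one of these calls shows $a$ at level $i$,

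$$\sqrt2\,r_t\ge3\lambda\langle a,w\rangle_+-\tfrac52\kappa2^{-i}\lambda.$$

By (10), the right side sums to at least $\eta\kappa\lambda/2$ over step 1 of that call. These $J$ sets of rounds are disjoint, so $R_T\ge cJ\eta\lambda\ge c\lambda\sqrt{KTJ}$. □

*Proof of Theorem 2.* Put

$$Q_1=\gamma\log K,\qquad Q_2=L\min\{K,\gamma\},\qquad Q_3=KL\log(1+\iota^2\rho).$$

We need regret of order $\sqrt{T(Q_1+Q_2+Q_3)}$. Lemma 5 covers $Q_1$. Either Lemma 6 covers $Q_2$, or $Q_2\le CQ_1$.

If $\rho<\rho_0$ or $\gamma^2\le KT$, then $Q_3\le CL\min\{K,K\rho\}\le CQ_2$, because $K\rho\le M$. Otherwise $Q_3\le CKL\log\rho$, and either Lemma 7 covers $Q_3$ or $Q_3\le CQ_1$.

Among the instances used, choose the one with the largest bound. □

**Remark 2.** The logarithm in $D_T$ cannot be deleted from Theorem 1 even for fixed environments. Apply Lemma 7 with $K=2$, $\gamma=\iota T$ and $L=T$, for large $T$, to a policy that is not told future contexts. One of the $2^T$ treatment sequences carries more than $e^{-2T}$ of the probability of large regret. Freezing its contexts gives a fixed environment with $R_T\ge cT\sqrt{\log T}$ at that probability. Without the logarithm, (5) would give $O(T)$.

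### 4.4. Proof of Proposition 1

Let $\theta_1,\theta_2,\dots$ be independent standard normals, and put $v=\sigma^2\gamma/T$. Round 1 offers a single treatment, of value $\theta_1$. Each round $t\ge2$ offers the values $\sqrt v\,\theta_1$ and $\sqrt v\,\theta_t$. Then $\gamma_T\le\iota+Tv/(2\sigma^2)\le\gamma$.

If $y_1<0$, the first of these two treatments has the smaller posterior mean and the smaller variance. Selecting the second reveals nothing about $\theta_1$, so a monotone policy selects the second in every round $t\ge2$.

For $\lambda\ge1$, the event

$$\Big\{\theta_1\in[\lambda,2\lambda],\ \ \epsilon_1<-2\lambda,\ \ \sum_{t=2}^T\theta_t\le0\Big\}$$

has probability greater than $e^{-C\lambda^2}$. On it, $y_1<0$ and $R_T\ge(T-1)\sqrt v\,\lambda$. Take $\lambda^2=\log(1/\delta)/C$. □

## 5. Limitations and Future Research Directions

**Scope of optimality.** Theorem 2 is a worst-case statement over kernels, and particular kernels may allow smaller regret. For fixed environments with $\gamma^2>KT$, Lemmas 5 and 6 match Theorem 1(c) except for the logarithm inside $D$. Remark 2 shows that this logarithm is sometimes necessary there, but we do not determine exactly when. We also do not know whether the iterated logarithm in Theorem 1(a) is needed for unnormalized kernels.

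**Practical use.** Only the leading constant is sharp. The barrier requires more computation than the UCB index, and we have not evaluated it experimentally.

## 6. Conclusion

We determined the worst-case high-probability regret of volatile contextual GP bandits, up to constants depending only on the noise level, when contexts may respond to past treatments. Learning the reward function costs $\sqrt{T\gamma_T\log K}$. The additional cost of confidence is governed by $\min\{K,\gamma_T\}$, up to a logarithm that is itself necessary. No tuning of GP-UCB attains this rate, whereas a bonus that records declined treatments does.
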